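\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mdframed,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}

\title{Fast Rates for Online Prediction with the Fewest Abstentions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neu and Zhivotovskiy showed that a learner who predicts a binary sequence with the advice of $N$ experts, and may abstain at a cost $c<\frac12$, can keep its regret of order $\frac{\log N}{1-2c}$ for any horizon $T$. Their algorithm may abstain in half of the rounds or more. We determine how far this number can be reduced. Let $V_T\approx\sqrt{T\log N/2}$ be the minimax regret without abstention. For large $N$ and long horizons, the number of abstentions that is necessary and sufficient for the fast rate is
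\[
\frac{2V_T}{1-2c}+\Theta\left(\frac{\log^2N}{(1-2c)^2}\right).
\]
The second term is forced by an environment that makes the learner abstain early, while abstentions are worth less. For every budget $B$, the minimax regret equals $(V_T-(\frac12-c)B)_+$ up to an additive term that does not depend on $T$. We also give matching upper and lower bounds for costs that change over time. Under Tsybakov's condition on the costs, the number of abstentions has a phase transition at the exponent $\frac23$.
\end{abstract}

\section{Introduction}
Suppose that a learner has to guess the bits $y_1,\dots,y_T$ one at a time, and that before each guess it sees the binary advice of $N\ge2$ experts. Nothing is assumed about the advice or the bits, except that they are fixed before the learner randomizes. The learner is judged by its \emph{regret}: its expected total loss minus the number of mistakes of the best expert. If it must always guess, the smallest regret that it can guarantee is a number $V_T=V_T(N)$. This number is at most $\sqrt{T\log N/2}$, and is asymptotic to that value when first $T$ and then $N$ tend to infinity \citep{CFHHSW97}.

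\citet{NZ20} found that the dependence on $T$ disappears in the reject option model of \citet{Chow70}, where the learner may decline to guess at a cost $c<\frac12$. Their algorithm has regret $O\bigl(\frac{\log N}{1-2c}\bigr)$, which they show to be optimal for $c$ bounded away from zero. However, it can abstain in half of the rounds or more, even with two experts (Appendix~\ref{app:example}). An abstention usually hands the case to someone else, so it is natural to ask how many are really needed. We study this question in their model, with $T$, $N$ and $c\in[0,\frac12)$ known to the learner.

\begin{mdframed}[leftmargin=1.5cm,rightmargin=1.5cm,skipabove=6pt]
\begin{center}\textbf{The protocol of online prediction with a budget of abstentions}\end{center}
In round $t=1,\dots,T$:
\begin{enumerate}
\item the advice $x_t=(y_{t,1},\dots,y_{t,N})\in\{0,1\}^N$ is announced,
\item the learner draws $\widehat y_t\in\{0,*,1\}$,
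\item the label $y_t\in\{0,1\}$ is announced,
\item the learner pays $c$ if $\widehat y_t=*$, and $|\widehat y_t-y_t|$ otherwise.
\end{enumerate}
A strategy has \emph{budget} $B$ if, on every sequence, the expected number of rounds with $\widehat y_t=*$ is at most $B$.
\end{mdframed}

Let $B_T(R)$ be the least budget with which regret at most $R$ can be guaranteed, and put $\eps=\frac12-c$. When the labels are fair coins, a guess costs $\frac12$ on average and an abstention saves exactly $\eps$. Since fair coins are also the worst case without abstention (Lemma~\ref{lem:minimax}),
\begin{equation}\label{eq:simple}
B_T(R)\ge\frac{V_T-R}{\eps}.
\end{equation}
It is not hard to match the order of this bound: run a fast-rate algorithm with a reduced learning rate until it has saved $V_T$, and then stop abstaining. But such an algorithm spends a fixed fraction of each saving on its own quick reactions, and so exceeds \eqref{eq:simple} by order $\sqrt T$ (Appendix~\ref{app:example}). The obstacle is a conflict between two requirements. To meet \eqref{eq:simple}, the learner must be essentially minimax optimal when its abstentions are counted as coin flips, which suggests a learning rate of order $T^{-1/2}$. To have bounded regret, it must start following an expert as soon as that expert has a constant lead. We show that the two requirements can be reconciled at a price that does not depend on $T$, and we determine the order of this price.

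The closest earlier work is that of \citet{BCKP21} on linear optimization over the Euclidean ball. They obtain regret $O(\log T)$ from $O(\sqrt T)$ hints, show that $o(\sqrt T)$ hints leave regret $\Omega(\sqrt T)$, and apply their method to a model of abstention. The idea that gains from about $\sqrt T$ rounds can pay for all the others appears there. Their results concern the order of the budget, and their regret bound grows with $T$. In the experts setting, \citet{vdH20} generalized the bound of \citet{NZ20}, and \citet{HZC22} proved a high-probability version. To our knowledge, neither work limits the number of abstentions. Trade-offs between mistakes and abstentions have also been studied under realizability or bounded-error assumptions \citep{SZB10,ZC16}, with limited feedback \citep{GKCS21}, and under adversarial injections \citep{BEGNY26,Montasser26}. These models use different benchmarks and do not charge abstentions at a fixed cost.

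\paragraph{Our contributions.}
Our main result is that, for $R$ a large enough constant multiple of $\frac{\log N}{\eps}$,
\begin{equation}\label{eq:headline}
B_T(R)=\frac{V_T}{\eps}+\Theta\left(\frac{\log N\cdot\log Q}{\eps^2}\right),
\qquad\text{where}\quad Q=N\wedge\eps\sqrt{\frac{T}{\log N}},
\end{equation}
as soon as $Q$ exceeds a constant. Here $V_T$ is the exact minimax value, and our proofs need no formula for it. The upper bound is proved in Section~\ref{sec:main} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:changing} finds the order of the budget for changing costs. Section~\ref{sec:ext} shows that the leading constant in the regret need not be sacrificed, and treats Littlestone classes.

\paragraph{Notation.}
Throughout, $h=\log N$ and logarithms are natural. We write $u\wedge v$ and $u\vee v$ for the minimum and maximum, $u_+=u\vee0$, and $m(p)=p\wedge(1-p)$. Expert $i$ makes $L_{t,i}$ mistakes in the first $t$ rounds, $L_t$ is the vector of these numbers, and $L_t^*=\min_iL_{t,i}$. The all-ones vector is $\one$, and $e_i$ is the $i$th basis vector.

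\section{Algorithm and main result}\label{sec:main}
A randomized prediction is described by its abstention probability $a_t$ and by its mean $p_t$, where $*$ is read as $\frac12$. The possible pairs are those with $0\le a_t\le2m(p_t)$, and the expected loss is
\[
\widehat\ell_t=|p_t-y_t|-\eps a_t.
\]
We therefore identify a strategy with a deterministic rule for choosing $(p_t,a_t)$. Put $A_t=\sum_{s\le t}a_s$ and $\Reg_t=\sum_{s\le t}\widehat\ell_s-L_t^*$.

A budget can also be enforced with probability one. Draw a single uniform $\xi\in[0,1)$ and abstain in round $t$ when $(A_{t-1},A_t]$ meets $\xi+\mathbb Z$. Otherwise predict $1$ with probability $(p_t-a_t/2)/(1-a_t)$. This keeps all expected losses and makes at most $\lceil A_T\rceil$ abstentions.

Our algorithm modifies the classical minimax forecaster \citep{Cover66,CFHHSW97}. For $L\in\mathbb R^N$, let
\[
\Phi_0(L)=-\min_iL_i,\qquad
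\Phi_{n+1}(L)=\max_{x\in\{0,1\}^N}\frac{\Phi_n(L+x)+\Phi_n(L-x)}2 .
\]
The minimax forecaster never abstains, and predicts $1$ with probability
\[
p_t^\circ=\frac{\Phi_{T-t}(L_{t-1}-x_t)-\Phi_{T-t}(L_{t-1}+x_t)}2 .
\]
Its regret is at most $V_T$. Given a target regret $R$, we track the \emph{reserves} $b_{t,i}$ and the \emph{overhead} $Z_t$:
\[
b_{t,i}=R+L_{t,i}-\sum_{s\le t}\widehat\ell_s,\qquad b_t=\min_ib_{t,i},\qquad
Z_t=\sum_{s\le t}\bigl(|p_s-y_s|-|p_s^\circ-y_s|\bigr).
\]
They give two ways to bound the regret:
\begin{equation}\label{eq:accounts}
\Reg_T=R-b_T\qquad\text{and}\qquad\Reg_T\le V_T+Z_T-\eps A_T.
\end{equation}
The first is useful when the budget is not exhausted, and the second when it is. So the aim is to keep the reserves nonnegative and the overhead small at the same time. We use two rules, one for small reserves and one for large reserves. Both abstain as much as possible, $a_t=2m(p_t)$, as in \citet{NZ20}.

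\emph{The barrier rule.} Let $q=\log(2N)$, $\eta=\eps/28$ and $\beta=q/\eta\le56h/\eps$. Define
\[
G_t=\sum_{i=1}^N\left(\frac{\beta}{e\,b_{t,i}}\right)^q,\qquad
w_{t,0}=\eta(1-G_{t-1}),\qquad
w_{t,i}=\frac{q\,b_{t-1,i}^{-q-1}}{\sum_jb_{t-1,j}^{-q}} .
\]
The prediction $p_t$ is the average of $p_t^\circ,y_{t,1},\dots,y_{t,N}$ with weights proportional to $w_{t,0},w_{t,1},\dots,w_{t,N}$. Thus the experts take over from the minimax forecaster as the reserve runs low. Negative-power potentials are familiar from \citet{AB09}.

\emph{The blending rule.} Let $\delta=N^{-K}$ and $\lambda=\eps\delta/2$, where $K$ is the absolute constant of Lemma~\ref{lem:listen} below. Let $p_t'$ be the average of the advice with weights proportional to $e^{-\lambda L_{t-1,i}}$. Starting from $u_t=\delta$ in the first round in which the rule is used, set
\[
\pi_t=\frac{u_t}{1+u_t},\qquad p_t=(1-\pi_t)p_t^\circ+\pi_tp_t',\qquad u_{t+1}=u_t(1+\lambda z_t),
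\]
where $z_t=|p_t^\circ-y_t|-|p_t'-y_t|$. This way of combining two forecasters is due to \citet{EKMW08} and \citet{SNL14}.

\begin{algorithm}[h]
\textbf{Input:} target regret $R\in[\beta,V_T]$.\\
\textbf{Initialization:} with the absolute constant $K'$ of Lemma~\ref{lem:blend}, set
\[
D=\frac{N^{K'}}{\eps},\qquad Z^*=\beta\log\frac{e(R+D+1)}{R}+\frac2\eps,\qquad A^*=\frac{V_T-R+Z^*}{\eps}.
\]
\textbf{Go through the following stages in order, until the game ends:}
\begin{enumerate}
\item While $b_{t-1}<D$ and $A_{t-1}<A^*$, use the barrier rule.
\item While $A_{t-1}<A^*$, use the blending rule.
\item Use $p_t=p_t^\circ$ and $a_t=0$.
\end{enumerate}
\caption{Online prediction with few abstentions.}\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main}, with a small change for short horizons, gives our upper bound.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, whenever $56h/\eps\le R\le V_T$,
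\[
B_T(R)\le\frac{V_T-R}{\eps}+\frac{Ch}{\eps^2}\log\left(N\wedge\frac{2V_T}{R}\right).
\]
\end{theorem}

In other words, every abstention lowers the minimax regret by its full value $\frac12-c$, until the dependence on $T$ is gone.

\begin{corollary}\label{cor:curve}
For every $B\ge0$, the minimax regret with budget $B$ is at least $(V_T-\eps B)_+$ and at most $(V_T-\eps B)_++O(h^2/\eps)$.
\end{corollary}

The analysis uses four lemmas. The first collects basic facts about the minimax forecaster. An \emph{advice rule} chooses each advice vector as a function of the earlier labels.

\begin{lemma}\label{lem:minimax}
\begin{enumerate}
\item[(i)] $\Phi_n$ is convex, symmetric and nonincreasing in each coordinate, and $\Phi_n(L+s\one)=\Phi_n(L)-s$.
\item[(ii)] In a game of $n$ rounds with independent fair labels, let $X_i$ be $n/2$ minus the number of mistakes of expert $i$. Then $\Phi_n(L)$ is the maximum of $\E\max_i(X_i-L_i)$ over all advice rules.
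\item[(iii)] We have $p_t^\circ\in[0,1]$, and the regret of the minimax forecaster is at most $\Phi_T(0)$. Moreover, $V_T=\Phi_T(0)$ is nondecreasing in $T$, and \eqref{eq:simple} holds.
\item[(iv)] For $0\le\tau\le T$, we have $\Phi_{T-\tau}(L)\ge(1-\tau/T)V_T-\frac1N\sum_iL_i$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. The main step is to show that the barrier rule keeps the regret below $R$, while its overhead grows only by $O(h/\eps)$ for each doubling of the reserve.

\begin{lemma}\label{lem:barrier}
Let $R\ge\beta$, and let the forecasts $p_t^\circ\in[0,1]$ be arbitrary. If the barrier rule is used in rounds $1,\dots,t$, then $b_t>0$ and $Z_t\le\beta\log(eb_t/R)$.
\end{lemma}

\begin{proof}
We show by induction that the reserves are positive, that $G_t<1$, and that
\begin{equation}\label{eq:odds}
\frac{1-G_t}{G_t}\ge e^{\eta Z_t}\,\frac{1-G_0}{G_0}.
\end{equation}
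This suffices. Indeed, $G_0=\frac12(\beta/R)^q\le\frac12$ and $G_t\ge(\beta/(eb_t))^q$, so \eqref{eq:odds} gives $e^{\eta Z_t}\le2G_0/G_t\le(eb_t/R)^q$.

Consider one round and drop the time indices. Let $b_i$, $b$ and $G<1$ be the values before the round, and let $G'$ be the value after it. Put $\nu=q/b$ and $W=\sum_{i\ge1}w_i$. We claim that
\begin{equation}\label{eq:scales}
\nu/e\le W\le\nu\le e\eta\qquad\text{and}\qquad\eta G\le\nu .
\end{equation}
The bound $W\le\nu$ is immediate, and $G<1$ gives $b>\beta/e$, that is, $\nu<e\eta$. By H\"older's inequality, $\sum_ib_i^{-q}\le N^{1/(q+1)}(\sum_ib_i^{-q-1})^{q/(q+1)}$, so $W\ge N^{-1/(q+1)}q/b\ge\nu/e$. Finally, $q\ge1$ gives $G\le G^{1/q}\le\beta/b=\nu/\eta$.

Let $r_0=|p-y|-|p^\circ-y|$, and let $r_i=|p-y|-|y_i-y|$ for each expert $i$. Since $p$ is a weighted mean of numbers in $[0,1]$ and $y$ is binary,
\begin{equation}\label{eq:moments}
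\sum_{i\ge0}w_ir_i=0,\qquad\sum_{i\ge0}w_ir_i^2\le(w_0+W)\,p(1-p)\le(w_0+W)\frac a2 .
\end{equation}
The reserve $b_i$ decreases by $\Delta_i=r_i-\eps a$. This is a difference of two losses, so $|\Delta_i|\le1$, and the new reserve is positive because $\beta/e>1$. Also $\Delta_i^2\le2r_i^2+a/2$.

For $q|s|\le\frac16$, Taylor's theorem gives $(1-s)^{-q}\le1+qs+2q^2s^2$, because $q(q+1)/2\le q^2$ and $(1-|s|)^{-q-2}\le(1-3q|s|)^{-1}\le2$. This applies to $s=\Delta_i/b_i$, since $\nu\le e\eta<\frac16$. Hence
\[
\log\frac{G'}{G}\le\sum_{i\ge1}w_i\Delta_i+2\nu\sum_{i\ge1}w_i\Delta_i^2
\le\sum_{i\ge1}w_ir_i-\eps aW+4\nu\sum_{i\ge1}w_ir_i^2+\nu Wa .
\]
Next, the inequality $e^x\le1+x+x^2$ for $|x|\le1$, applied to a centered Bernoulli variable, gives
\[
\log\bigl(G+(1-G)e^{\eta r_0}\bigr)\le(1-G)\eta r_0+G(1-G)\eta^2r_0^2\le w_0r_0+\nu w_0r_0^2 .
\]
By \eqref{eq:scales} and \eqref{eq:moments}, the sum of the last two bounds is at most
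\[
\nu a\left(-\frac\eps e+2w_0+3W\right)\le\nu a\eta\left(-\frac{28}{e}+2+3e\right)\le0 .
\]
Thus $G'\bigl(G+(1-G)e^{\eta r_0}\bigr)\le G$, which rearranges to $\frac{1-G'}{G'}\ge e^{\eta r_0}\frac{1-G}{G}>0$. Since $r_0$ is the increment of the overhead, the induction is complete.
\end{proof}

Used alone, Lemma~\ref{lem:barrier} would leave a factor $\log T$ in the overhead. To remove it, we show that the minimax forecaster never ignores an expert that is close to the lead. It therefore leaves some room for abstaining whenever two such experts disagree.

\begin{lemma}\label{lem:listen}
There is an absolute constant $K\ge1$ with the following property. Suppose that $n=T-t\ge36h$ and $L_{t-1,i}\le L_{t-1}^*+\sqrt{nh}$. Then the minimax forecaster gives probability at least $N^{-K}$ to the label $y_{t,i}$.
\end{lemma}

Once the reserve is polynomial in $N$, this room is enough to protect it at almost no overhead.

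\begin{lemma}\label{lem:blend}
There is an absolute constant $K'$ with the following property. If the blending rule is started in round $s+1$ and used until round $t$, then $Z_t-Z_s\le2/\eps$ and $b_t\ge b_s-N^{K'}/\eps$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} has $A_T\le A^*+1$. The reserve changes by at most $1$ in a round, so it is at most $R+D+1$ at the end of the first stage. Lemmas~\ref{lem:barrier} and~\ref{lem:blend} then give $Z_T\le Z^*$.

If $A_T\ge A^*$, the second part of \eqref{eq:accounts} gives $\Reg_T\le R$. If $A_T<A^*$, then either the game ends in the first stage, or the second stage starts with reserve at least $D$ and lasts to the end. In both cases the two lemmas give $b_T\ge0$, so again $\Reg_T\le R$. Since $R\ge1/\eps$, we have $Z^*=O(h^2/\eps)$. This proves the bound with $N$ inside the logarithm.

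For the other bound, take $D=V_T$ instead. If the first stage ends with reserve at least $V_T$, finish the game with a fresh minimax forecaster for the remaining rounds. This adds at most $V_T$ to the regret and uses no abstentions. If the first stage ends only because $A_t\ge A^*$, go to the third stage as before. The same argument applies, now with $Z^*=O\bigl(\frac h\eps\log\frac{2V_T}R\bigr)$.
\end{proof}

For the upper bound in Corollary~\ref{cor:curve}, take $R=(V_T-\eps B)_++C'h^2/\eps$ with a large constant $C'$. If $R\le V_T$, apply the theorem, and otherwise never abstain. The lower bound follows from \eqref{eq:simple} and from the sequence on which all experts are always right.

\section{Changing abstention costs}\label{sec:changing}
Now let an abstention in round $t$ cost $c_t\in[0,\frac12]$, and put $\eps_t=\frac12-c_t$. The regret bounds of \citet{NZ20} for this setting depend only on the sorted list of costs. We describe the costs in the same way.

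\begin{definition}
Let $0\le g_1\le\dots\le g_T\le\frac12$. The costs have \emph{profile} $g$ if, for every $k$, the $k$th smallest of $\eps_1,\dots,\eps_T$ is at least $g_k$.
\end{definition}

Their analysis gives regret $O(\sqrt{nh})$ whenever $g_{n+1}\ge\sqrt{h/n}$. The next theorem finds the budget that this rate requires.

\begin{theorem}\label{thm:changing}
Let $n<T$ be a positive integer with $g_{n+1}\ge\sqrt{h/n}$, and let
\[
\Gamma_n=\sum_{k=n+1}^T\frac1{g_k}\sqrt{\frac hk}.
\]
\begin{enumerate}
\item[(i)] There is a strategy with budget $16\Gamma_n$ whose regret is at most $26\sqrt{nh}$ for all costs with profile $g$. It never observes the costs.
\item[(ii)] If $\eps_t=g_t$ for all $t$, then every strategy that guarantees regret at most $\sqrt{nh}/6$ needs a budget of at least $\Gamma_n/12$, even if it knows the costs.
\end{enumerate}
\end{theorem}

The sum has a simple meaning. The $k$th round of disagreement among the experts adds about $\sqrt{h/k}$ to the regret. The learner cannot wait for cheaper abstentions to pay this off, because the disagreement may stop at any time. The proof is in Appendix~\ref{app:proofs}. For a constant cost, the strategy in (i) does not need to know $T$, and its first $t$ rounds have $A_t\le16\sqrt{th}/\eps$.

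\citet{NZ20} single out \emph{Tsybakov's condition}: for all $x>0$, at most $\theta Tx^{\alpha/(1-\alpha)}$ rounds have $\eps_t<x$. Nonnegative costs can satisfy it exactly when $\theta\ge2^{\alpha/(1-\alpha)}$. Under this condition they obtain regret of order
\[
\rho_T=h^{\frac1{2-\alpha}}\,T^{\frac{1-\alpha}{2-\alpha}} .
\]
This rate varies smoothly with $\alpha$, whereas the budget has three regimes.

\begin{corollary}\label{cor:tsybakov}
Fix $\alpha\in(0,1)$, $\theta\ge2^{\alpha/(1-\alpha)}$ and a sufficiently large constant $r$. As $T/h\to\infty$, the least budget that guarantees regret $r\rho_T$ for all costs satisfying Tsybakov's condition is of order
\[
\begin{cases}
h^{\frac{\alpha}{2-\alpha}}\,T^{\frac{2-2\alpha}{2-\alpha}}&\text{if }\alpha<2/3,\\[2pt]
\sqrt{Th}\,\log(T/h)&\text{if }\alpha=2/3,\\[2pt]
\sqrt{Th}&\text{if }\alpha>2/3.
\end{cases}
\]
\end{corollary}

\section{Lower bound}\label{sec:lower}
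We return to a fixed cost and show that the second term in Theorem~\ref{thm:main} is necessary for fast rates. Recall that $Q=N\wedge\eps\sqrt{T/h}$.

\begin{theorem}\label{thm:lower}
Let $R=rh/\eps$ with $r\ge1$. Then
\[
B_T(R)\ge\frac{V_T-R}{\eps}+\frac h{\eps^2}\left(\frac1{1536}\log\frac{Q}{193r^2}-2\right).
\]
\end{theorem}

The environment opens with labels that are slightly biased towards $0$. Almost all experts predict $0$, but at most $\sqrt N$ \emph{decoys} predict differently, and one of them is likely to get ahead by luck. The environment might freeze the game at any moment, so the learner has to abstain early in order to keep up with the best decoy. Because of the bias, these abstentions save less than $\eps$ each. The environment then starts the minimax game, which has lost almost none of its value because the opening was short and the decoys were few.

We need two elementary lemmas. In the \emph{cyclic advice} with parameter $d$, there is one expert for each $v\in\{0,1\}^d$, and it predicts $v_j$ in every round $t\equiv j\pmod d$.

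\begin{lemma}\label{lem:cyclic}
Suppose that the experts include those of the cyclic advice, and that the labels are independent with $\Pr(y_s=1)=\frac12-\mu_s$, where $\mu_s\in[0,\frac12]$. Then, for $t\ge d$,
\[
\E\Bigl[\sum_{s\le t}y_s-L_t^*\Bigr]\ge\frac{\sqrt{dt}}4-2\sum_{s\le t}\mu_s .
\]
\end{lemma}

\begin{proof}
Let $S_j$ be the sum of $2y_s-1$ over the rounds $s\le t$ with $s\equiv j\pmod d$. Expert $v$ makes $\sum_sy_s-\sum_jv_jS_j$ mistakes, so the left side is at least $\sum_j\E(S_j)_+$. Each $S_j$ has at least $t/(2d)$ terms. For fair labels, Khintchine's inequality gives $\E(S_j)_+=\frac12\E|S_j|\ge\frac14\sqrt{t/d}$. The biased labels can be obtained from fair ones by changing label $s$ from $1$ to $0$ on an event of probability $\mu_s$. Each change lowers $\sum_j(S_j)_+$ by at most $2$.
\end{proof}

\begin{lemma}\label{lem:abel}
Let $n\le\tau$ be positive integers, let $\zeta>0$, and let $\omega_1\ge\dots\ge\omega_\tau\ge0$. If $\sum_{s\le t}f_s\ge\zeta(\sqrt t-\sqrt n)_+$ for every $t\le\tau$, then
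\[
\sum_{t\le\tau}\omega_tf_t\ge\frac\zeta2\sum_{t=n+1}^\tau\frac{\omega_t}{\sqrt t}.
\]
\end{lemma}

\begin{proof}
Summation by parts writes the left side as a nonnegative combination of the partial sums of $f$. Replace these by their lower bounds, sum by parts again, and use $\sqrt t-\sqrt{t-1}\ge1/(2\sqrt t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:simple}, we may assume that $Q>193r^2$. Fix a strategy with budget $B$ and regret at most $R$ on every sequence. Both guarantees then hold in expectation over any random sequence. Put
\[
d=\left\lfloor\tfrac12\log_2N\right\rfloor,\qquad
n=\left\lceil\frac{64R^2}{d}\right\rceil,\qquad
\tau=\left\lfloor\frac{Qh}{\eps^2}\right\rfloor,\qquad
\mu_t=\frac1{32}\sqrt{\frac{d}{t\vee d}} .
\]
Then $h/3\le d\le h$ and $n+1\le193r^2h/\eps^2$, so that $d\le n\le\tau$. Also $\tau\le Q^2h/\eps^2\le T$, and $\sum_{s\le t}\mu_s\le\sqrt{dt}/16$.

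In the first $\tau$ rounds, $2^d\le\sqrt N$ decoys give the cyclic advice and the other experts predict $0$. The labels are independent with $\Pr(y_t=1)=\frac12-\mu_t$. Since $|p_t-y_t|=y_t+p_t(1-2y_t)$ and $p_t\ge a_t/2$,
\begin{equation}\label{eq:bias}
\E\bigl[|p_t-y_t|-y_t\bigr]=2\mu_t\E p_t\ge\mu_t\E a_t .
\end{equation}

\emph{The learner must abstain early.} Fix $t\in[d,\tau]$, and suppose that all advice and labels after round $t$ are replaced by $0$. This does not affect the first $t$ rounds, and the regret cannot decrease afterwards. By Lemma~\ref{lem:cyclic} and \eqref{eq:bias},
\[
R\ge\E\Reg_t\ge\frac{\sqrt{dt}}8-\eps\,\E A_t .
\]
Since $R\le\sqrt{dn}/8$, it follows that $\E A_t\ge\frac{\sqrt d}{8\eps}(\sqrt t-\sqrt n)_+$ for all $t\le\tau$. Lemma~\ref{lem:abel} with $\omega_t=\mu_t$ gives
\begin{equation}\label{eq:waste}
\sum_{t\le\tau}\mu_t\E a_t\ge\frac{d}{512\eps}\sum_{t=n+1}^\tau\frac1t
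\ge\frac{d}{512\eps}\log\frac{\tau+1}{n+1}\ge\frac{h}{1536\eps}\log\frac{Q}{193r^2}.
\end{equation}

\emph{The minimax game keeps its value.} Now follow the $\tau$ opening rounds by fair labels and by the advice rule that attains $\Phi_{T-\tau}(L_\tau)$. By parts (ii) and (iv) of Lemma~\ref{lem:minimax},
\begin{align*}
R&\ge\E\sum_{t\le\tau}|p_t-y_t|+\E\,\Phi_{T-\tau}(L_\tau)-\eps B\\
&\ge\E\Bigl[\sum_{t\le\tau}|p_t-y_t|-\frac1N\sum_iL_{\tau,i}\Bigr]+\Bigl(1-\frac\tau T\Bigr)V_T-\eps B .
\end{align*}
In each opening round, exactly $2^{d-1}$ experts predict $1$. So the expected average loss of the experts in round $t$ is at most $\E y_t+\mu_t/\sqrt N$. Together with \eqref{eq:bias}, this gives
\[
\eps B\ge V_T-R+\sum_{t\le\tau}\mu_t\E a_t-\frac1{16}\sqrt{\frac{d\tau}N}-\frac{\tau V_T}{T}.
\]
The second to last term is at most $h/\eps$ in absolute value, because $Q\le N$. So is the last, because $V_T\le\sqrt{Th}$ and $Q\le\eps\sqrt{T/h}$. Inserting \eqref{eq:waste} completes the proof.
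\end{proof}

\begin{corollary}\label{cor:twoterm}
For every $r\ge56$ there is a $Q_0(r)$ such that \eqref{eq:headline} holds for $R=rh/\eps$ whenever $Q\ge Q_0(r)$, with absolute implied constants. If also $T\ge Nh/\eps^2$, the second term is $\Theta(h^2/\eps^2)$.
\end{corollary}

\begin{proof}
For large $Q$, Lemma~\ref{lem:cyclic} with fair labels gives $V_T=\Omega(\sqrt{Th})=\Omega(Qh/\eps)$, so $R\le V_T$. Since $N\wedge(2V_T/R)\le Q$, Theorem~\ref{thm:main} gives the upper bound. Theorem~\ref{thm:lower} gives the lower bound once $\log Q$ exceeds a large constant multiple of $r$. Finally, $T\ge Nh/\eps^2$ implies $\sqrt N\le Q\le N$.
\end{proof}

\section{Extensions}\label{sec:ext}
We give two further applications of the method, both for a fixed cost. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Keeping the leading constant}
Theorem~\ref{thm:main} asks for a target regret that is a constant factor larger than the bound of \citet{NZ20}. A short preliminary stage removes this factor.

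\begin{proposition}\label{prop:constant}
Let $c<c'<\frac12$ and $R=h/\log\frac{1-c'}{c'}$. Then
\[
B_T(R)\le\frac{V_T}\eps+O\left(\frac{h^2}{\eps^2}+\frac{h}{\eps(c'-c)}\right).
\]
\end{proposition}

Since $\log\frac{1-c}{c}>2(1-2c)$, we can choose $c'$ so that $R=\frac{\log N}{2(1-2c)}$, which is exactly their stated bound.\footnote{Their proof uses the inequality $(e^\eta-1)/\eta\le1+\eta/2$, which holds in the opposite direction. This affects only the constant. Our proof of Proposition~\ref{prop:constant} uses a slightly different abstention probability and does not rely on that step.} The least budget for that bound is therefore $\frac{2V_T}{1-2c}+O_{N,c}(1)$.

\subsection{Infinite sets of experts}
Let the learner see an instance in each round and compete with a class $\mathcal H$ of binary hypotheses of Littlestone dimension $d\in[1,T]$. The minimax regret without abstention is $V_T(\mathcal H)=\Theta(\sqrt{dT})$ \citep{BPS09,Alon21}. With abstention, \citet{NZ20} obtain regret $O(\Lambda/\eps)$, where $\Lambda=d\log(eT/d)$.

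\begin{corollary}\label{cor:littlestone}
If $56\Lambda/\eps\le R\le V_T(\mathcal H)$, then the least budget that guarantees regret $R$ against $\mathcal H$ is
\[
\frac{V_T(\mathcal H)-R}{\eps}+O\left(\frac{d\log^2(eT/d)}{\eps^2}\right).
\]
\end{corollary}

Thus, for each fixed class and cost, their rate requires $(1+o(1))\frac{2V_T(\mathcal H)}{1-2c}$ abstentions, and this many suffice.

\section{Concluding remarks and directions of future research}
Abstention moves the term $\sqrt{T\log N}$ from the regret into the number of abstentions, and our results show that the exchange rate is exactly $\frac12-c$. The transition is sharp. For fixed $N$ and $c$, a budget of $0.99\,V_T/\eps$ leaves regret of order $\sqrt T$, while a budget of $V_T/\eps$ gives bounded regret.

Algorithm~\ref{alg:main} uses the minimax forecaster, which is expensive to compute. Lemma~\ref{lem:barrier} accepts any reference forecaster, however. With exponential weights as the reference, the argument for Corollary~\ref{cor:littlestone} gives a strategy that takes $O(N)$ operations per round. Its regret is $O(h/\eps)$ and its budget is $\frac{\sqrt{2Th}}{1-2c}+O\bigl(\frac{h}{\eps^2}\log(eT)\bigr)$.

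Several questions remain. We have not determined the constant in the second term of \eqref{eq:headline}. For unknown horizons and for changing costs, our bounds are tight only up to constant factors. It would also be interesting to find the exact budget for the high-probability guarantee of \citet{HZC22}, where the savings must also cover the fluctuations of the learner's own guesses.

\appendix
\section{Why is a fixed learning rate not enough?}\label{app:example}
The algorithm of \citet{NZ20} takes $p_t$ from exponential weights with a fixed learning rate $\eta>0$ and sets $a_t=2m(p_t)$. Run it with two experts that always predict $0$ and $1$, on alternating labels. In odd rounds $p_t=\frac12$, so it abstains with probability one. In even rounds $|p_t-y_t|=\frac12+s$, where $s=(1+e^{-\eta})^{-1}-\frac12>0$.

After $k$ pairs of rounds, the experts are tied, $k\le A_{2k}\le2k$, and
\[
\Reg_{2k}=ks-\eps A_{2k}\ge-(\eps-s/2)A_{2k}.
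\]
Suppose that the learner stops abstaining at this point, with $k=O(\sqrt T)$. Whatever it does next, Lemma~\ref{lem:minimax} shows that the environment can add $V_T-O(1)$ to its regret. Bounded regret then requires $(\eps-s/2)A_{2k}\ge V_T-O(1)$, which exceeds \eqref{eq:simple} by a constant factor.

\section{Omitted proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:minimax}}
Part (i) follows by induction on $n$. Under the advice $x$, the vector of expert losses is $x$ if the label is $0$, and $\one-x$ if it is $1$. By (i),
\[
\frac12+\frac{\Phi_n(L+x)+\Phi_n(L+\one-x)}2=\frac{\Phi_n(L+x)+\Phi_n(L-x)}2 .
\]
So the recursion for $\Phi_n$ is the dynamic program for the maximum in (ii).

For (iii), part (i) gives $0\le\Phi_n(L-x)-\Phi_n(L+x)\le2$, so $p_t^\circ\in[0,1]$. For either label,
\[
|p_t^\circ-y_t|+\Phi_{T-t}(L_t)=\frac{\Phi_{T-t}(L_{t-1}+x_t)+\Phi_{T-t}(L_{t-1}-x_t)}2\le\Phi_{T-t+1}(L_{t-1}).
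\]
Summing over $t$ bounds the regret by $\Phi_T(0)$. Conversely, under fair labels and the optimal rule in (ii), every strategy has $\E\Reg_T=\Phi_T(0)-\eps\,\E A_T$. This gives both $V_T=\Phi_T(0)$ and \eqref{eq:simple}. The choice $x=0$ in the recursion shows that $\Phi_{n+1}\ge\Phi_n$.

For (iv), averaging $L$ over all permutations of its coordinates gives $\Phi_n(L)\ge V_n-\frac1N\sum_iL_i$. It remains to compare $V_{T-\tau}$ with $V_T$. Take the optimal advice rule for $T$ rounds, and let $\xi_{t,i}=\frac12-|y_{t,i}-y_t|$. Fix a set $S$ of $T-\tau$ rounds. Given the labels outside $S$, the rounds in $S$ form a game as in (ii), so $\E\max_i\sum_{t\in S}\xi_{t,i}\le V_{T-\tau}$. Averaging over all such $S$ and applying Jensen's inequality gives $(1-\tau/T)V_T\le V_{T-\tau}$. \qed

\subsection*{Proof of Lemma~\ref{lem:listen}}
Write $L=L_{t-1}$. If $y_{t,i}=1$, monotonicity gives
\[
p_t^\circ\ge\tfrac12\bigl(\Phi_n(L)-\Phi_n(L+e_i)\bigr).
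\]
Replacing $x_t$ by $\one-x_t$ replaces $p_t^\circ$ by $1-p_t^\circ$, so the same bound holds for $1-p_t^\circ$ if $y_{t,i}=0$. We bound this difference from below. Let $\sigma=\sqrt{nh}\ge1$, and shift $L$ so that $\min_jL_j=0$ and $L_i\le\sigma$.

Let $k\ge1$ be a constant chosen below. Take an advice rule that attains $\Phi_n(L+k\sigma e_i)$ in Lemma~\ref{lem:minimax}(ii), with variables $X_1,\dots,X_N$. Replace the advice of expert $i$ by independent fair coins, and let $X'$ be its new variable. Then $X'$ is independent of $(X_1,\dots,X_N)$, and each of these $N+1$ variables is distributed as $\mathrm{Bin}(n,\frac12)-\frac n2$. The modified rule is a mixture of advice rules. So, with $Y=\max_{j\ne i}(X_j-L_j)$,
\[
\Phi_n(L)-\Phi_n(L+k\sigma e_i)\ge\E\Delta,\qquad
\Delta=\bigl(Y\vee(X'-L_i)\bigr)-\bigl(Y\vee(X_i-L_i-k\sigma)\bigr).
\]
On the event $\mathcal E=\{\max_jX_j\le\sigma,\ X'\ge3\sigma\}$ we have $\Delta\ge\sigma$. Everywhere, $\Delta\ge-(X_i-X'-k\sigma)_+$.

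Hoeffding's inequality gives $\Pr(\max_jX_j>\sigma)\le N\cdot N^{-2}\le\frac12$. The standard lower bound for binomial tails says that $\Pr(X'\ge x)\ge K_0^{-1}e^{-K_0x^2/n}$ for $0\le x\le n/2$, with an absolute constant $K_0$. Since $n\ge36h$, it applies to $x=3\sigma$. Hence $\Pr(\mathcal E)\ge N^{-K_1}$ for an absolute constant $K_1$. By Hoeffding's inequality again,
\[
\E(X_i-X'-k\sigma)_+\le\int_{k\sigma}^\infty e^{-x^2/n}\,dx\le\frac{n}{2k\sigma}N^{-k^2}\le\sigma N^{-k^2}.
\]
Taking $k^2=K_1+1$ gives $\E\Delta\ge\sigma N^{-K_1}/2$. Finally, by convexity and $k\sigma\ge1$,
\[
\Phi_n(L)-\Phi_n(L+e_i)\ge\frac{\Phi_n(L)-\Phi_n(L+k\sigma e_i)}{k\sigma}\ge\frac{N^{-K_1}}{2k}.
\]
Since $N\ge2$, the constant factors can be absorbed into the exponent. \qed

\subsection*{Proof of Lemma~\ref{lem:blend}}
We drop time indices, and sums without a range run over the rounds $s+1,\dots,t$.

The overhead grows by $-\pi z$ in each round, and $1+u$ is multiplied by $1+\lambda\pi z$. As $1+u$ starts at $1+\delta$ and stays above $1$, we get $\lambda\sum\pi z\ge-\delta$. Hence $Z_t-Z_s\le\delta/\lambda=2/\eps$.

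Next, $|p-y|-|p'-y|=(1-\pi)z$, and $\pi$ is multiplied by $\frac{1+\lambda z}{1+\lambda\pi z}$ in each round. Using $\log x\ge1-1/x$ and $\lambda\le\frac12$,
\[
\log\frac{1+\lambda z}{1+\lambda\pi z}\ge\frac{\lambda(1-\pi)z}{1+\lambda z}\ge\lambda(1-\pi)z-2\lambda^2(1-\pi)z^2 .
\]
As $\pi$ starts at a value of at least $\delta/2$ and stays below $1$,
\[
\sum\bigl(|p-y|-|p'-y|\bigr)\le\frac{\log(2/\delta)}\lambda+2\lambda\sum(1-\pi)z^2 .
\]
The quantity $M=-\frac1\lambda\log\sum_{i=1}^Ne^{-\lambda L_i}$ always lies in $[L^*-h/\lambda,L^*]$. By $e^x\le1+x+x^2$, its increment in a round is at least $|p'-y|-\lambda p'(1-p')$. Therefore
\begin{equation}\label{eq:blend}
\sum|p-y|-(L_t^*-L_s^*)\le\frac{\log(2N/\delta)}\lambda+\lambda\sum\bigl(2(1-\pi)z^2+m(p')\bigr).
\end{equation}

We now show that the abstentions pay for most of the last sum. Consider a round that is followed by $n$ more rounds in the game. Put $\chi_n=1$ if $n<36h$, and $\chi_n=Ne^{-\lambda\sqrt{nh}}$ otherwise. We claim that
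\[
|z|\vee m(p')\le m(p^\circ)/\delta+\chi_n .
\]
This is trivial if $n<36h$ or $m(p^\circ)\ge\delta$. Otherwise, by symmetry, suppose that $p^\circ=m(p^\circ)<\delta$. By Lemma~\ref{lem:listen}, every expert that predicts $1$ trails the leader by more than $\sqrt{nh}$. So $p'\le\chi_n$, and the claim follows from $|z|=|p^\circ-p'|$.

By the claim and the concavity of $m$,
\[
2(1-\pi)z^2+m(p')\le3(1-\pi)\left(\frac{m(p^\circ)}\delta+\chi_n\right)+\pi\,m(p')\le\frac{3m(p)}\delta+3\chi_n .
\]
Moreover, $3\lambda m(p)/\delta=\frac32\eps\,m(p)\le\eps a$. Subtracting $\eps\sum a$ from both sides of \eqref{eq:blend} gives
\[
b_s-b_t\le\frac{\log(2N/\delta)}\lambda+3\lambda\sum_{n\ge0}\chi_n
\le\frac{\log(2N/\delta)}\lambda+3\lambda\left(36h+1+\frac{2N}{\lambda^2h}\right).
\]
Since $\lambda=\eps N^{-K}/2$, this is at most $N^{K'}/\eps$ for an absolute constant $K'$. \qed

\subsection*{Proof of Theorem~\ref{thm:changing}}
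The assumption $g_{n+1}\ge\sqrt{h/n}$ implies that $n\ge4h$.

(i) Let $p_t$ be the weighted average of the advice under the weights of AdaHedge. By \citet[Theorem~6]{REGK14}, for losses in $[0,1]$ the regret of AdaHedge is at most $2\sqrt{vh}+\frac43h+2$. Here $v$ is the sum over rounds of the variance of the expert losses under its weights, which in our case is $\sum_tp_t(1-p_t)$. With $U_t=\sum_{s\le t}2m(p_s)$ and $U=U_T\le T$, this gives
\begin{equation}\label{eq:adahedge}
\sum_{t\le T}|p_t-y_t|-L_T^*\le\sqrt{2hU}+5h .
\end{equation}
Abstain with probability
\[
a_t=\int_{U_{t-1}}^{U_t}\varphi(u)\,du,\qquad
\varphi(u)=\begin{cases}0&\text{if }u\le64n,\\[2pt] \dfrac{8}{g_{\lceil u/2\rceil}}\sqrt{\dfrac hu}&\text{if }u>64n.\end{cases}
\]
We have $\varphi\le\sqrt{h/n}/g_{n+1}\le1$, so $a_t\le2m(p_t)$ as required. Splitting the integral over the intervals $(2k-2,2k]$ shows that $A_T\le16\Gamma_n$.

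If $U<256n$, the right side of \eqref{eq:adahedge} is at most $26\sqrt{nh}$, and abstentions can only lower the regret. Suppose that $U\ge256n$, so that this right side is at most $2\sqrt{hU}$. At most $U/2$ rounds have $\eps_t<g_{\lceil U/2\rceil}$, and each interval $(U_{t-1},U_t]$ has length at most $1$. The intervals of the other rounds therefore cover a subset of $(64n,U]$ of length at least $U/4$. On this subset $\varphi\ge\varphi(U)$, so
\[
\sum_{t\le T}\eps_ta_t\ge\frac U4\,g_{\lceil U/2\rceil}\,\varphi(U)=2\sqrt{hU}.
\]
In this case the regret is at most $0$.

(ii) Let $d=\lfloor\log_2N\rfloor$, so that $h/2\le d\le n$. Use fair labels and the cyclic advice, with any remaining experts predicting $0$. As in the proof of Theorem~\ref{thm:lower}, all advice and labels after any round $t\ge d$ may be replaced by $0$. Lemma~\ref{lem:cyclic} then gives
\[
\frac{\sqrt{dt}}4-\sum_{s\le t}g_s\E a_s\le\frac{\sqrt{nh}}6\le\frac{\sqrt{dn}}4 .
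\]
Apply Lemma~\ref{lem:abel} with $\tau=T$, $f_t=g_t\E a_t$, $\zeta=\sqrt d/4$ and $\omega_t=1/g_{t\vee(n+1)}$. Since $\omega_tg_t\le1$,
\[
\E A_T\ge\frac{\sqrt d}8\sum_{t=n+1}^T\frac1{g_t\sqrt t}\ge\frac{\Gamma_n}{12}.
\]
\qed

\subsection*{Proof of Corollary~\ref{cor:tsybakov}}
Let $\kappa=\alpha/(1-\alpha)$, so that $\rho_T=h(T/h)^{1/(\kappa+2)}$. Tsybakov's condition is equivalent to having the profile $g_k=(k/(\theta T))^{1/\kappa}$. The hypothesis of Theorem~\ref{thm:changing} holds for every $n<T$ that is at least
\[
n_1=\bigl\lceil h(\theta T/h)^{2/(\kappa+2)}\bigr\rceil .
\]
Take $r$ large enough that $26\sqrt{n_1h}\le r\rho_T$. Apply part (i) with $n_1$, and part (ii) with $n_2=\lceil36r^2\rho_T^2/h\rceil\ge n_1$. Both numbers are of order $h(T/h)^{2/(\kappa+2)}=o(T)$. For $n$ of this order,
\[
\Gamma_n=\sqrt h\,(\theta T)^{1/\kappa}\sum_{k=n+1}^Tk^{-1/2-1/\kappa}
\]
is of order $n$ if $\kappa<2$, of order $\sqrt{Th}\log(T/h)$ if $\kappa=2$, and of order $\sqrt{Th}$ if $\kappa>2$. \qed

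\subsection*{Proof of Proposition~\ref{prop:constant}}
We adapt the mix loss argument of \citet{NZ20}. Start with exponential weights at the rate $\eta'=\log\frac{1-c'}{c'}$. If the mistaken experts have normalized weight $x$, the mix loss of the round is
\[
f(x)=-\frac1{\eta'}\log\bigl(1-x+xe^{-\eta'}\bigr).
\]
The mix losses of the first $t$ rounds telescope to at most $L_t^*+h/\eta'=L_t^*+R$.

Let $x\le\frac12$ be the weight of the minority label. Abstain with probability $a=1\wedge(f(x)/c')$, and otherwise predict the majority label. We check that the expected loss is at most the mix loss even if abstentions are charged $c'$. If the majority is right, the loss is $c'a\le f(x)$. If it is wrong, the loss is $1-(1-c')a$. When $a=1$, this equals $c'\le f(x)\le f(1-x)$. When $a<1$, it is again at most $f(1-x)$, because
\[
(1-c')a=e^{\eta'}f(x)\ge\frac{x(e^{\eta'}-1)}{\eta'}\ge\frac1{\eta'}\log\bigl(1+x(e^{\eta'}-1)\bigr)=1-f(1-x).
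\]
Since the true cost is $c$, we have $\Reg_t\le R-(c'-c)A_t$ throughout this stage.

End the stage as soon as $A_t\ge56h/(\eps(c'-c))$. The regret is then at most $R-56h/\eps$. Treat the remaining $T'\le T$ rounds as a new game with target regret $56h/\eps$. Use Theorem~\ref{thm:main} if this target is at most $V_{T'}$, and the minimax forecaster otherwise. The total regret is at most the sum of the two regrets, which is at most $R$. The bound on the budget follows from $V_{T'}\le V_T$. \qed

\subsection*{Proof of Corollary~\ref{cor:littlestone}}
Define $\Phi_n$ on bounded loss vectors indexed by $\mathcal H$. Replace the minimum by an infimum, and the maximum by a supremum over the advice vectors that instances produce. The proofs of Lemma~\ref{lem:minimax}(ii) and (iii) carry over, with advice rules that are optimal up to an arbitrarily small error. They give the lower bound, and a forecaster $p_t^\circ$ with regret at most $V_T(\mathcal H)$.

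By \citet{BPS09}, there are $N\le(eT/d)^d$ online experts such that, on every sequence of $T$ instances, each hypothesis in $\mathcal H$ agrees with one of them. We may assume that $N\ge2$, and then $\beta\le56\Lambda/\eps\le R$. Run the barrier rule with these experts and the reference $p_t^\circ$ until
\[
\eps A_t\ge V_T(\mathcal H)-R+\beta\log\frac{e(R+T)}R,
\]
and follow $p_t^\circ$ without abstaining afterwards.

If the threshold is never reached, Lemma~\ref{lem:barrier} bounds the regret against the experts, and hence against $\mathcal H$, by $R$. Otherwise, since the reserve never exceeds $R+T$, the same lemma gives $Z_T\le\beta\log(e(R+T)/R)$. The regret is then at most $V_T(\mathcal H)+Z_T-\eps A_T\le R$. Finally, $A_T$ passes its threshold by at most $1$, and $R\ge d$ gives $\beta\log(e(R+T)/R)=O(d\log^2(eT/d)/\eps)$. \qed

\end{document}
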